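# Approximation Thresholds for Multi-item Lot-sizing with Bounded Number of Setups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Hardness of Approximation, Dantzig–Wolfe Relaxation, Randomized Rounding.

**Abstract:** De Saint Germain, Leclère and Meunier introduced a lot-sizing problem with at most $N$ setups per week, and asked for the complexity of its deterministic version when $N=1$ or $N=2$. We give nearly matching bounds on the approximability of this version for every fixed $N$. Let $T$ be the horizon, let $\rho\ge1$ be the largest ratio, in either direction, between the backorder cost and a holding cost, and let $\Lambda=\min\{\sqrt\rho,T\}$. For $N=1$, the ratio $\Lambda^{1-\varepsilon}$ is NP-hard to achieve when $\rho$ is any fixed positive power of $T$, and a randomized polynomial algorithm achieves $O(\Lambda\log^2T)$. Five references suffice to give the Dantzig–Wolfe relaxation a gap $\Omega(\Lambda)$. For fixed $N\ge2$, a myopic rule achieves $\rho T$, and $\rho T^{1-\varepsilon}$ is NP-hard when $\rho$ is $1$ or a fixed power of $T$.

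## 1 INTRODUCTION

Setups on a production line can be limited by a price or by a quota. The second option is studied in (de Saint Germain et al., 2018), where a line produces at most $N$ references per week and only holding and backorder costs are paid. That paper proves the deterministic problem strongly NP-hard for fixed $N\ge3$ and leaves the cases $N=1$ and $N=2$ open. It also observes that two extended formulations do not improve the continuous relaxation, and it proposes a two-stage method for random demand. We ask how good any polynomial method for this model can be, and how much a stronger relaxation can certify.

Two neighboring problems bear on the open cases. If $N=1$, the capacity never binds and holding is prohibitively expensive, the problem is essentially *broadcast scheduling*, which is NP-hard (Erlebach and Hall, 2004). For $n$ pages, (Bansal et al., 2014) give an $\tilde O(\log^{1.5}n)$-approximation, an $\Omega(\log^{1/2-\varepsilon}n)$ hardness result and an $\Omega(\log n)$ integrality gap. If $N\ge2$ and all demands fall in the last week, avoiding backorders is *bin packing with splittable items and cardinality constraints*. This problem is strongly NP-hard (Chung et al., 2006, Epstein and van Stee, 2011) and has approximation schemes (Epstein et al., 2012). Plain NP-hardness of the two open cases can thus be extracted from earlier work. To our knowledge, the polynomial thresholds below are new.

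| Setups per week | Ratio achieved | Ratio that is NP-hard |
|---|---|---|
| $N=1$ | $O(\Lambda\log^2T)$, randomized | $\Lambda^{1-\varepsilon}$, for $\rho=\lceil T^c\rceil$ with fixed $c>0$ |
| fixed $N\ge2$ | $\rho T$ | $\rho T^{1-\varepsilon}$, for $\rho=\lceil T^c\rceil$ with fixed $c\ge0$ |

With equal unit costs, allowing a second setup therefore moves the problem from polylogarithmic to nearly linear approximability. With one setup, the dependence on the cost ratio is a square root. The square root arises because a tiny stock, cheap to hold and never used up, can postpone many setups by one week each.

## 2 PROBLEM FORMULATION AND RELAXATION

There are $T\ge2$ weeks and a set $\mathcal R$ of references. Reference $r$ has demands $d_t^r\ge0$, an initial inventory $s_0^r\ge0$ and a holding cost $h^r>0$. The backorder cost is $\gamma>0$. All data are rational. The deterministic problem is

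$$
\begin{array}{ll}
\mathrm{OPT}=\min & \sum_{t=1}^T\sum_{r}\big(h^r(s_t^r)^++\gamma(s_t^r)^-\big)\\
\text{s.t.} & s_t^r=s_{t-1}^r+q_t^r-d_t^r,\quad q_t^r\ge0,\\
& \sum_r q_t^r\le1,\quad |\{r:q_t^r>0\}|\le N .
\end{array}
$$

We set $\rho=\max_r\max\{\gamma/h^r,h^r/\gamma\}$ and $\Lambda=\min\{\sqrt\rho,T\}$. Intervals of weeks are sets of integers, and $x(I)=\sum_{t\in I}x_t$.

Let $P_t$ be the cumulative production of a reference, and $D_t$ its cumulative demand minus its initial inventory. The reference costs
$$\sum_{t=1}^T\big(h(P_t-D_t)^++\gamma(D_t-P_t)^+\big).$$
Since $0\le P_t\le T$, projecting each $D_t$ onto $[0,T]$ subtracts the same nonnegative constant from the cost of every plan. For upper bounds we may therefore assume $0=D_0\le D_1\le\dots\le D_T\le T$.

For $N=1$, the *Dantzig–Wolfe relaxation*, which goes back to (Manne, 1958), chooses for each reference a random single-reference plan with $0\le q_t^r\le1$. It requires $\sum_r\mathbb P(q_t^r>0)\le1$ for every $t$ and minimizes the expected total cost. Its value $\mathrm{DW}\le\mathrm{OPT}$ is the best bound obtainable by adding single-reference valid inequalities to the continuous relaxation.

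Deterministic demand is a special case of the stochastic programs (S), (2SA) and (2SA-$m$) of (de Saint Germain et al., 2018). Our hardness results thus apply to these programs, and to every policy that computes each week's production in polynomial time. They hold for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our upper bounds concern deterministic demand only.

## 3 LOWER BOUNDS FOR ONE SETUP PER WEEK

**Theorem 1.** *Consider instances with $N=1$, all $h^r=1$ and no initial inventory.*

(i) *Fix a rational $c>0$ and $\varepsilon\in(0,1)$. When $\gamma=\lceil T^c\rceil$, approximating $\mathrm{OPT}$ within $\Lambda^{1-\varepsilon}$ is strongly NP-hard.*

(ii) *For all $T$ and $\gamma\ge1$ with $\Lambda\ge30$, some instance with five references has $\mathrm{DW}\le8$ and $\mathrm{OPT}\ge\Lambda/120$.*

Both parts use the same construction. Take a graph with edges $e_1,\dots,e_m$, an integer $1\le k\le m$, and values $T$ and $\gamma\ge1$ such that $\Lambda\ge5m$. Put
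$$L=\lfloor\Lambda/(5m)\rfloor,\qquad\delta=1/(5mL).$$
There is one reference per vertex and one more, the *filler*. We use three kinds of periods.

- An *empty week* has no demand.
- A *wall* consists of $L$ weeks, in each of which the filler has demand $1$.
- The *gadget* of an edge consists of two weeks. Each endpoint has demand $\delta$ in the first and $1-\delta$ in the second.

The horizon ends with $k$ empty weeks, then wall $0$, the gadget of $e_1$, wall $1$, and so on up to the gadget of $e_m$ and wall $m$. This part has $k+2m+(m+1)L\le5mL\le T$ weeks. In every earlier week the filler has demand $1$. All other demands are zero.

**Lemma 2.** *If the graph has a vertex cover of size at most $k$, then $\mathrm{OPT}\le2m$. Otherwise $\mathrm{OPT}\ge L/2$.*

*Proof.* Given a cover, produce $\delta$ of each of its vertices in the empty weeks, and produce the filler just in time. In each gadget, produce one unit of each endpoint, with an endpoint from the cover in the second week. That endpoint meets its first demand from stock and recovers the stock one week later. There is no backorder. The small stocks cost at most $k\delta\cdot5mL=k$, and each gadget adds at most $1$.

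Conversely, take a plan of cost less than $L/2$. Since $\gamma\delta\ge5mL$, every backorder is smaller than $\delta<1/2$. Each wall $i$ contains a week $t_i$ at whose end all inventories are below $1/2$. We use the following observation. If a reference has $s_a<1/2$ and an integer total demand $d$ in $(a,b]$, then it produces $d+s_b-s_a>d-1$ there, so it has at least $d$ setups in $(a,b]$.

The filler thus takes at least $t_0-k$ of the first $t_0$ weeks. Hence the set $S$ of vertices produced by week $t_0$ has size at most $k$.

In $(t_{i-1},t_i]$, the total demands of the references are integers that sum to the number of weeks. Each reference therefore has exactly as many setups as units of demand, and $s_{t_i}^r\le s_{t_{i-1}}^r$. In particular, $s^v_{t_i}\le0$ for every $i$ and every vertex $v\notin S$.

Suppose that $e_i$ has no endpoint in $S$, and let $t$ be the first week of its gadget. Both endpoints need a setup in $(t_{i-1},t]$ to keep their backorders below $\delta$. The filler needs $t-t_{i-1}-1$ setups there. This is one setup too many, so $S$ is a cover. □

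*Proof of Theorem 1.* (i) VERTEX COVER is NP-complete (Garey and Johnson, 1979). The gap in Lemma 2 is $L/(4m)\ge\Lambda/(40m^2)$. Since $\Lambda\ge T^{\min\{c/2,1\}}$, a horizon polynomial in $m$ gives $\Lambda^\varepsilon>40m^2$. All numbers in the instance are polynomially bounded.

(ii) Take the complete graph on four vertices and $k=2$. It has no cover of size $2$, so $\mathrm{OPT}\ge L/2\ge\Lambda/120$.

In the relaxation, produce the filler just in time and let each vertex choose between two options with equal probability. The first produces one unit in the first week of each of its gadgets, at cost at most $3$. The second produces $\delta$ in a uniformly chosen empty week and one unit in the second week of each of its gadgets, at cost at most $1$. Every week has one setup in expectation, and the expected cost is at most $8$. □

Section 4 shows that polynomial gaps require a large cost ratio. Exact optimization is hard without one.

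**Proposition 3.** *The problem with $N=1$ is NP-hard even if $\gamma=h^r=1$ for all $r$ and the total demand is at most $1$.*

*Proof.* We ignore the capacity, since all demands can be scaled down at the end. A reference with no initial inventory that is allotted a set $X$ of weeks then costs
$$f(X)=\sum_t d_t\operatorname{dist}(t,X\cup\{T+1\}).$$
Let $\pi$ be the minimum of $f(X)+10|X|$, and call the minimizers *preferred*. Every plan costs at least $\sum_r\pi^r-10T$. This value is attained exactly when the weeks can be partitioned into preferred sets, one per reference.

For each week $t$, include a reference whose only demand is $10/(T+1-t)$ in week $t$. Its preferred sets are $\varnothing$ and $\{t\}$. The bound is then attained exactly when the remaining references have disjoint preferred sets. These references have all their demands in the first $T/20$ weeks and are of two types.

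- A *selector* owns two or three consecutive weeks and has unit demands in the first and the last. Its preferred sets are the singletons of the weeks it owns.
- A *fork* has demands $9/a$, $8/a$, $9/a$ in weeks $t-a$, $t$, $t+a$. Its unique best singleton is $\{t\}$ and its unique best pair is $\{t-a,t+a\}$. Both have value $28$, and they are its only preferred sets.

Satisfiability is NP-complete with two or three literals per clause and at most three occurrences per variable (Tovey, 1984). After removing pure literals and negating variables, each variable has at most two positive occurrences and one negative occurrence.

Give the clauses disjoint selectors within $[1,M]$, with one week per literal. Give the $n$ variables disjoint forks with $a=M$ on the weeks $(3n+1+i)M$, $1\le i\le3n$. Associate the negative occurrence of a variable with the middle of its fork, and the positive occurrences with distinct ends. For each occurrence, with clause week $t'$ and variable week $t$, add a fork on $t'$, $t$, $2t-t'$. The weeks $2t-t'$ are distinct and later than all variable weeks.

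Declare a variable true when its fork takes its middle. If a selector takes $t'$, the fork of that occurrence must take $t$, so the literal is true. Conversely, given a satisfying assignment, let each selector take the week of a true literal. The forks of these occurrences take their middles, and the forks of the other occurrences take their ends. All these sets are disjoint. □

## 4 METHOD FOR ONE SETUP PER WEEK

**Theorem 4.** *For $N=1$, a randomized polynomial algorithm returns, with probability at least $1/2$, a feasible plan of cost $O(\Lambda\log^2T)\cdot\mathrm{DW}$.*

Add a fictitious week $H=T+1$ with unlimited capacity and setups. Producing in week $H$ stands for not producing at all.

A *corridor* for a reference is a pair of nondecreasing sequences $(\ell_t,u_t)_{0\le t\le H}$ with $\ell_0=u_0=0$, $\ell_H=u_H=D_T$, and $\ell_t\le D_t\le u_t$ for $t\le T$. Its cost is
$$C=\sum_{t=1}^T\big(h(u_t-D_t)+\gamma(D_t-\ell_t)\big).$$
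A vector $x\in\mathbb Z_+^{H}$ *supports* the corridor if $x(s,t]\ge\ell_t-u_s$ for all $0\le s<t\le H$.

The proof relies on two lemmas. The first finds cheap corridors for which no single interval is overloaded. Its supporting vectors may depend on the interval. The second turns each corridor into lots with time windows, for which these separate conditions suffice.

**Lemma 5.** *In randomized polynomial time, one can compute a corridor for each reference so that the following properties both hold with probability at least $1/2$.*

(i) *The corridors have total cost $O(\log^2T)\cdot\mathrm{DW}$.*

(ii) *For every interval $I\subseteq[1,T]$, they have supporting vectors $x^r$ with $\sum_rx^r(I)\le|I|$.*

**Lemma 6.** *From a corridor of cost $C$, one can compute in polynomial time a list of lots, each with a size in $(0,1]$ and a window that is a subinterval of $[1,H]$, with the following properties.*

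(i) *For every supporting vector $x$ and every interval $I$, at most $x(I)$ of the windows are contained in $I$.*

(ii) *If each lot is produced in any week of its window, the reference costs at most $42\Lambda C$.*

*Proof of Theorem 4.* Apply both lemmas, and discard the lots whose windows contain $H$. With probability at least $1/2$, the corridors satisfy Lemma 5, and then each interval $I\subseteq[1,T]$ contains at most $|I|$ windows. A union of windows splits into maximal intervals, so Hall's condition holds. A bipartite matching assigns the lots to distinct weeks of their windows. The resulting plan is feasible and has the stated cost. □

### 4.1 Sampling the Corridors

We sample the relaxation repeatedly, as in randomized rounding for set cover. Independent sampling on blocks also appears in broadcast scheduling (Bansal et al., 2008). Here the blocks lie on the quantity axis, where switching between two plans adds at most one lot.

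*Proof of Lemma 5.* **Solving the relaxation.** Discard the references with $D_T=0$. For each other reference, the grid
$$V=\{D_s+k:0\le s\le T,\ k\in\mathbb Z\}\cap[0,D_T]$$
has at most $(T+1)^2$ points. As in (Florian and Klein, 1971), it suffices to consider *grid plans*, those with all $P_t\in V$.

Indeed, truncate a plan at $D_T$, and fix its setups $x_t\in\{0,1\}$ and the signs of the $P_t-D_t$. The cost is linear on the polytope given by these sign constraints, $P_0=0$, $P_T\le D_T$ and $0\le P_t-P_{t-1}\le x_t$. At a vertex, tight difference constraints link each $P_t$ to a coordinate equal to some $D_s$, so $P_t\in V$.

Grid plans are paths in a layered graph with nodes $(t,P_t)$. The relaxation is thus a linear program of polynomial size, with one unit flow per reference. We solve it and sample plans from the flows.

**Cells and blocks.** The grid cuts $(0,D_T]$ into *cells* $z$ of lengths $|z|$. Let $\tau(z)$ be the first week in which $D_t$ reaches the upper end of $z$. For a grid plan $B$, define $B(z)$ likewise from cumulative production, with $B(z)=H$ if there is no such week. The cost of $B$ equals
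$$\sum_z|z|\big(h(\tau(z)-B(z))^++\gamma(B(z)-\tau(z))^+\big).\tag{1}$$
Let $g=\lceil2\log_2(T+1)\rceil$. For $0\le i\le g$, group the cells in order into *level-$i$ blocks* of $2^i$ cells, the last block being possibly shorter. Each reference has a single block at level $g$.

**The algorithm.** Perform rounds $0,1,\dots,K$, where $K=\lceil8(g+1)\ln(4T^3)\rceil$. Round $0$ uses level $g$, and each later round uses one uniformly random level. For each reference and each block $Y$ of that level, independently sample a plan $B$ and record the week $B(z)$ for every $z\in Y$.

Let $\omega^-(z)$ and $\omega^+(z)$ be the minimum and maximum of $\tau(z)$ and the weeks recorded for $z$. Define
$$u_t=\sum_{z:\ \omega^-(z)\le t}|z|,\qquad\ell_t=\sum_{z:\ \omega^+(z)\le t}|z|.$$
This corridor costs $\sum_z|z|\big(h(\tau(z)-\omega^-(z))+\gamma(\omega^+(z)-\tau(z))\big)$. By (1), the expected total cost is at most $(K+1)\mathrm{DW}$. Markov's inequality gives (i) with probability at least $3/4$.

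**Splicing.** Fix $I\subseteq[1,T]$. A *lotting* of a reference partitions its cells into runs of consecutive cells, called lots, and gives each lot a week. Lots in weeks up to $T$ must have total length at most $1$. Every grid plan defines a lotting.

Suppose that a lotting gives every cell one of its recorded weeks. The cells with $s<\omega^-$ and $\omega^+\le t$ are then produced in $(s,t]$, and their total length is at least $\ell_t-u_s$. Thus the numbers of lots in weeks $1,\dots,T$, completed by $x_H=T$, support the corridor.

For a lotting $A$, let $Z_A(Y)$ count the lots whose week is in $I$ and whose last cell is in $Y$. Let $Z_A$ count all lots whose week is in $I$. For the analysis only, we maintain a lotting $A_r$ of each reference that uses recorded weeks, starting with the plan of round $0$. Put
$$\Delta=\Big(\sum_rZ_{A_r}-|I|\Big)^+.$$
Sampled plans satisfy $\sum_r\mathbb E Z_{B_r}\le|I|$, so initially $\mathbb E\Delta\le T$.

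Given the current lotting $A$ and a plan $B$, let $\sigma(Y)=Z_A(Y)-Z_B(Y)$. Call a block *good for $B$* if $\sigma(Y)\ge3$, or if it has level $g$ and $\sigma(Y)\ge1$.

In each round, on every block that is good for its own sample, replace $A$ by that sample, cutting lots at the ends of the block. Cutting creates at most two new last cells per block, and none at level $g$. Each replacement therefore lowers the count by at least one.

**Progress in a round.** For fixed $A$ and $B$, let $G$ be the number of good blocks over all levels. We claim that $Z_A-Z_B\le4G$. If the top block is not good, then $Z_A-Z_B\le0$. Otherwise, start from the top block and repeatedly replace a good block by its one or two children. Level-$0$ blocks have $\sigma\le1$ and are never good. We end with at most $G+1$ blocks that partition the cells, each with $\sigma\le2$. Since $\sigma$ is additive, $Z_A-Z_B\le2(G+1)\le4G$.

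Condition on the past and suppose that $\Delta\ge1$. Given that the round uses level $i$, the number $S$ of replacements is a sum of independent Bernoulli variables. Let $\nu_i$ be its mean. Taking expectations in the claim and summing over the references gives $\sum_i\nu_i\ge\Delta/4$. Moreover,
$$\mathbb E\min\{S,\Delta\}\ge\Delta\,\mathbb E\big[1-(1-1/\Delta)^S\big]\ge\Delta\big(1-e^{-\nu_i/\Delta}\big)\ge\tfrac12\min\{\nu_i,\Delta\}.$$
Averaging over the levels, $\Delta$ decreases in expectation by at least $\Delta/(8(g+1))$.

After round $K$, we have $\mathbb P(\Delta\ge1)\le\mathbb E\Delta\le1/(4T^2)$. A union bound over the intervals gives (ii) with probability at least $3/4$. □

### 4.2 From Corridors to Windows

The square root comes from the following technical lemma, a discrete relative of the one-sided maximal inequality.

**Lemma 7.** *Let $v_0,\dots,v_H\ge0$ with $v_0=v_H=0$, and let $\alpha\in[1,T]$ be an integer. One can compute numbers $\eta_s\ge v_s$ and, for each $t$ with $v_t>0$, an index $p(t)<t$, such that:*

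(a) *$v_{p(t)}<v_t$, and $\eta_s\ge v_t$ for $p(t)<s\le t$;*

(b) *$\sum_s\eta_s\le\alpha\sum_sv_s$ and $\sum_tv_{p(t)}\le\alpha^{-1}\sum_sv_s$, and every $v_{p(t)}$ is zero if $\alpha=T$.*

*Proof.* Process the indices $t$ with $v_t>0$ by nonincreasing $v_t$. Index $t$ claims the $\alpha$ largest unclaimed positions of $[1,t]$, or all of them if fewer remain. Set $\eta_s=v_t$ if $t$ claims $s$, and $\eta_s=0$ if $s$ is never claimed. Then $\eta\ge v$ and $\sum\eta_s\le\alpha\sum v_s$.

Let $\lambda(t)\ge0$ be the largest $s<t$ with $\eta_s<v_t$, and let $p(t)$ minimize $v$ on $[\lambda(t),t]$. This gives (a).

If $\lambda(t)=0$, then $v_{p(t)}=0$. Otherwise position $\lambda(t)$ was still unclaimed after the turn of $t$. So $t$ claimed $\alpha$ positions, all in $(\lambda(t),t]$, which forces $\alpha<T$. The values of $v$ at these positions sum to at least $\alpha v_{p(t)}$. The claimed sets are disjoint, and (b) follows. □

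*Proof of Lemma 6.* Suppose first that $\gamma\ge h$. Let $W=\sum_t(u_t-\ell_t)$ and $\alpha=\min\{\lceil\sqrt\rho\rceil,T\}\le2\Lambda$. Let $v_t$ be $u_t-\ell_t$ rounded up to an element of $\{0\}\cup\{2^i:i\in\mathbb Z\}$, and apply Lemma 7. Put $\beta_t=2v_{p(t)}$ if $v_t>0$, and $\beta_t=0$ otherwise. Then
$$\beta_t\le v_t,\qquad\sum_t\eta_t\le2\alpha W,\qquad\sum_t\beta_t\le4W/\alpha,$$
and $\beta=0$ if $\alpha=T$.

**Lots.** Start with $Q=0$ and scan $t=1,\dots,H$. While $Q<\ell_t-\beta_t$, create a lot *due* in week $t$, of size $\min\{1,u_t-Q\}$, and add its size to $Q$.

Number the lots in order of creation. Lot $j$ has size $q_j$ and is due in week $t_j$, and we write $y_j=q_1+\dots+q_j$. A lot is *full* if $q_j=1$ and *partial* otherwise. A partial lot has $y_j=u_{t_j}$ and is the last lot of its week. There are at most $T+H$ lots, and their sizes sum to $D_T$. The value $Q_s$ of $Q$ after week $s$ satisfies
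$$Q_s\ge\ell_s-\beta_s,\qquad0\le u_s-Q_s\le2v_s.\tag{2}$$

**Windows.** The window of lot $j$ is $[e_j,t_j]$, where $e_j\ge1$ is the smallest index such that every $s\in[e_j,t_j)$ satisfies both of the following conditions.

- (W1) $q_j\le4\eta_s$.
- (W2) If $j$ is full, then $y_{j-1}<u_s$. If $j$ is partial, then every earlier partial lot is due by week $s$.

**Proof of (ii).** Place the lots in their windows, and let $P_s$ be the cumulative production. Clearly $P_s\ge Q_s\ge\ell_s-\beta_s$.

Consider the lots that are due after $s$ but produced by $s$. At most one is partial, and its size is at most $4\eta_s$. The full ones correspond to disjoint ranges $(y_{j-1},y_j]$ inside $(Q_s,u_s+1]$, and they exist only if $1\le4\eta_s$. Hence $P_s\le u_s+8\eta_s$, and
$$\sum_s(P_s-u_s)^+\le16\alpha W,\qquad\sum_s(\ell_s-P_s)^+\le4W/\alpha,\tag{3}$$
where the second sum is zero if $\alpha=T$.

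Since $hW\le C$, the reference costs at most $(1+16\alpha+4\rho/\alpha)C$, and the last term is absent if $\alpha=T$. In both cases this is at most $21\alpha C\le42\Lambda C$.

**Proof of (i).** Fix a supporting vector $x$ and write $I=(a,b]$. We fix $a$ and use induction on $b$, the case $b=a$ being trivial. Call a lot *counted* if its window lies in $I$. We may assume that there is one. Let $j$ be the last counted lot, and set
$$t=t_j,\qquad\mu=\ell_t-y_{j-1}>\beta_t\ge0.$$

It suffices to find a *cut*, by which we mean an index $s\in[a,t)$ such that $u_s-Q_s<\mu$ and all lots $i<j$ due after $s$ are full. Indeed, exactly $k=y_{j-1}-Q_s+1$ lots $i\le j$ are then due after $s$, and
$$x(s,t]\ge\ell_t-u_s=k-1+\mu-(u_s-Q_s)>k-1.$$
Thus $x(s,t]\ge k$. By induction, at most $x(a,s]$ counted lots are due by $s$, which gives (i).

If some partial lot $i<j$ is due after $a$, the due week $s$ of the last such lot is a cut, because $Q_s=u_s$. We may thus assume that all lots $i<j$ due after $a$ are full. If $a=0$, then $0$ is a cut, so we also assume $a\ge1$. Two cases remain.

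*Case 1: lot $j$ violates (W1) at some $s\in[a,t)$.* Then
$$4\eta_s<q_j\le u_t-y_{j-1}\le v_t+\mu.$$
If $\mu\ge v_t$, then (2) gives $u_s-Q_s\le2\eta_s<\mu$, so $s$ is a cut. If $\mu<v_t$, then $\eta_s<v_t$, and Lemma 7(a) gives $s\le p(t)<t$. By (2),
$$u_{p(t)}-Q_{p(t)}\le2v_{p(t)}=\beta_t<\mu,$$
so $p(t)$ is a cut.

*Case 2: lot $j$ satisfies (W1) throughout $[a,t)$.* Since $e_j>a\ge1$, it violates (W2) somewhere in $[a,t)$. No earlier partial lot is due after $a$, so $j$ is full. Consequently $4\eta_s\ge1$ throughout $[a,t)$.

Any lot $i\le j$ that is due after $a$ and has $y_{i-1}<u_a$ now satisfies (W1) and (W2) on $[a,t_i)$, so it is not counted. All counted lots are therefore full and have $y_{i-1}\ge u_a$. If there are $k$ of them, then
$$x(a,t]\ge\ell_t-u_a>y_{j-1}-u_a\ge k-1,$$
which gives (i).

**The case $h>\gamma$.** Apply the construction to the mirrored sequences $\ell'_t=D_T-u_{H-t}$ and $u'_t=D_T-\ell_{H-t}$, and reflect the windows by $t\mapsto H+1-t$. Reflection maps supporting vectors to supporting vectors, so (i) holds. The lot sizes sum to $D_T$, so cumulative productions are related by $P_t=D_T-P'_{H-t}$. The two bounds in (3) are therefore exchanged, and $\gamma W\le C$ gives (ii) as before. □

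## 5 TWO OR MORE SETUPS PER WEEK

After the normalization of Section 2, define the *myopic rule* as follows. Each week, serve as much of that week's demand as possible, using the $N$ references with the largest demands. Never build stock and never clear a backorder.

**Theorem 8.**

(i) *For every $N$, the myopic rule costs at most $\rho T\cdot\mathrm{OPT}$.*

(ii) *Fix $N\ge2$, a rational $c\ge0$ and $\varepsilon\in(0,1)$. Approximating $\mathrm{OPT}$ within $\rho T^{1-\varepsilon}$ is strongly NP-hard, even with all $h^r=1$, $\gamma=\lceil T^c\rceil$ and no initial inventory.*

Part (ii) uses a packing graph, as in the work on splittable bin packing (Chung et al., 2006, Epstein and van Stee, 2011). The additional ingredient is an arbitrarily long sequence of weeks during which a packing defect cannot be repaired.

*Proof.* (i) Let $z_t$ be the demand of week $t$ that the rule leaves unserved. The rule costs at most $\gamma T\sum_tz_t$. Every feasible plan satisfies
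$$z_t\le\sum_r(d_t^r-q_t^r)^+\le\sum_r\big((s_{t-1}^r)^++(s_t^r)^-\big).$$
Summing over $t$ gives $\gamma\sum_tz_t\le\rho\,\mathrm{OPT}$.

(ii) Let $K=2N-1$. Given positive integers $b_1,\dots,b_{Kn}$ with sum $nB$, it is strongly NP-complete to decide whether they split into $n$ groups of $K$ numbers, each with sum $B$. To see this, start from 3-PARTITION with target $B_0$ (Garey and Johnson, 1979) and add $(K-3)n$ copies of $B_0+1$. Each group can hold at most $K-3$ copies, and so holds exactly $K-3$. By adding a common, polynomially bounded integer to all numbers, we may also assume that $c_i=b_i/B$ satisfies
$$|c_i-1/K|\le1/(2NK^2).\tag{4}$$

For each $i$, create a *main* reference with the single demand $a_i=(1-c_i)/(N-1)$ in week $2n$. These demands sum to $2n$. For each week $t>2n$, create $N$ *tail* references, each with the single demand $a_i=1/N$ in week $t$. Setting $c_i=1/N$ for tail references, every reference satisfies $c_i=1-(N-1)a_i>0$.

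If the partition exists, each group has total demand $2$ and fits in two weeks. Each of these weeks takes $N-1$ whole references, whose demands total less than $1$, and the last reference is split between the two. Producing the tail references just in time gives $\mathrm{OPT}\le\sum_{t<2n}t<2n^2$.

Let $\kappa=1/(N(N-1)B)$. Suppose that some plan has total backorder less than $\kappa$ at the end of some week $t\ge2n$. We show that the partition exists.

Form a bipartite graph on the weeks $1,\dots,t$ and the references demanded by week $t$, with an edge for each positive production. Consider a component with reference set $S$ and $w$ weeks. We have $\sum_{i\in S}a_i<w+\kappa$, and all terms are multiples of $\kappa$, so $\sum_{i\in S}a_i\le w$. The total demand by week $t$ is $t$, so equality holds in every component. In particular, $S\neq\varnothing$.

Connectivity gives $|S|+w-1\le Nw$. Therefore
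$$\sum_{i\in S}c_i=|S|-(N-1)w$$
is a positive integer that is at most $1$, so it equals $1$.

Let $S$ contain $p$ tail references and $q$ main references. By (4), $q<2K$ and
$$|p/N+q/K-1|<1/(NK).$$
Hence $pK+qN=NK$. Since $N$ and $K$ are coprime, $(p,q)$ is $(N,0)$ or $(0,K)$. The components of the second kind form the required partition.

If there is no partition, we thus have $\mathrm{OPT}\ge\gamma\kappa(T-2n+1)$. Choose a polynomially bounded $T\ge4n$ with $T^\varepsilon>4n^2/\kappa$. The gap between the two cases then exceeds $\gamma T^{1-\varepsilon}=\rho T^{1-\varepsilon}$. □

## 6 CONCLUSION

The cases $N=1$ and $N=2$ are both NP-hard, even with equal unit costs, but their approximability differs. When the cost ratio is a fixed power of the horizon, the threshold is $\min\{\sqrt\rho,T\}$ for one setup per week and $\rho T$ for any fixed larger number, up to a factor $T^\varepsilon$ and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $N=1$, the worst gap of the Dantzig–Wolfe relaxation lies between $\Omega(\Lambda)$ and $O(\Lambda\log^2T)$, with no complexity assumption. These are worst-case bounds, and they do not conflict with good performance on industrial data.

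We do not know whether the factor $\log^2T$ in Theorem 4 can be removed. Doing so would give a constant ratio for $N=1$ and bounded $\rho$. We also do not know whether a comparable guarantee holds for multistage random demand.
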